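# Constraint Qualifications for a Weighted-Sum KKT Rule in Nonsmooth Multiobjective Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a multiobjective problem with locally Lipschitz objectives and inequality constraints and differentiable equality constraints. Gupta and Srivastava [Filomat 31, 781–797 (2017)] obtained Karush-Kuhn-Tucker (KKT) conditions containing the weighted sum of the Clarke derivatives of the objectives. We replace this sum by the smaller Clarke derivative of the weighted sum. Their constraint assumptions suffice for this. One objective may be arbitrary, and the others need only a first order form of quasiconcavity. Under Abadie's qualification it suffices that all objectives but one are directionally differentiable. In both settings the largest admissible class for the remaining objectives is determined. For arbitrary locally Lipschitz objectives, an arcwise Abadie condition is shown to be the weakest constraint qualification for the sharper rule, provided the linearizing cone is not a subspace of dimension at least three. This exception cannot be removed. Multipliers for the constraints are obtained when the multiplier cone is closed; otherwise the rules hold with its closure.

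*2020 Mathematics Subject Classification.* 90C29, 90C46, 49J52

*Keywords.* Multiobjective optimization, constraint qualifications, KKT conditions, Clarke subdifferential, weighted sum

## 1. Introduction

A KKT condition attaches weights $\lambda_i$ to the objectives $f_i$ of a multiobjective problem. For locally Lipschitz objectives it can be written with either side of the inclusion
$$\partial^c\Big(\sum_i\lambda_if_i\Big)(\bar x)\subseteq\sum_i\lambda_i\partial^cf_i(\bar x).$$
We call the condition with the left side the *weighted rule* and the one with the right side the *separate rule*. The weighted rule is sharper, because it detects cancellation between the kinks of different objectives.

Maeda [9] formulated constraint qualifications through feasible sublevel sets of the objectives. Burachik and Rizvi [1] worked with sets $M^i$ involving a single objective. Gupta and Srivastava [5] extended these conditions to Lipschitz data under the names (GACQ) and (GGCQ). Assuming that all objectives are $\partial^c$-quasiconcave and the multiplier cone is closed, they proved the separate rule in two cases: at efficient points under (GACQ), and at weak efficient points of a convex feasible set under (GGCQ) [5, Theorems 3.2 and 3.4]. Xiao, Tuyen, Yao and Wen [13, Theorem 4.1 and Remark 4.1] then showed, for inequality constraints, that the primal form of the separate rule needs no quasiconcavity and holds under a weaker condition (WARC). For smooth data the two rules coincide, and weakest qualifications were found by Gould and Tolle [4], Haeser and Ramos [6] and Stein and Volk [11].

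Rules which differentiate the weighted sum are classical in Fritz John form [2, Section 6.1] and in terms of the limiting normal cone to the feasible set [10, Section 5.3]. Both can be vacuous under Abadie type conditions (Example 3.1). The usual convex theorem of the alternative does not give the weighted rule either, since the Clarke derivative of $\sum_i\lambda_if_i$ is in general not concave in $\lambda$.

This paper determines when Abadie type conditions give the weighted rule. The main result, Theorem 3.2, allows the objectives to be summed in blocks. With one block it strengthens the conclusion and weakens the hypotheses of both theorems of [5]. With blocks of size one it contains [13, Theorem 4.1] in $\mathbb R^n$. The proof uses the Gale–Nikaido–Debreu lemma [3]. Fixed point arguments were used for other multiplier rules by Halkin [7], and the set-valued map in our proof is related to the fans of Ioffe [8].

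Section 2 collects the preliminaries. Section 3 proves the main theorem and shows that its classes of objectives are the largest possible. Section 4 drops all extra assumptions on the objectives and finds the weakest constraint qualification for the weighted rule, unless the linearizing cone is a subspace of dimension at least three. In that case we give only a necessary condition and a sufficient one.

## 2. Notations and Preliminaries

For vectors, $x<y$ and $x\leqq y$ are understood componentwise. The unit simplex of $\mathbb R^p$ is denoted by $\Delta$. A point $\bar x\in\mathbb R^n$ is fixed and usually omitted from the notation. The tangent cone to a set $A$ at $\bar x$ is
$$T(A)=\{d:\ \exists\, t_k\downarrow0,\ d_k\to d\text{ with }\bar x+t_kd_k\in A\}.$$
It is closed, and $T(A\cup A')=T(A)\cup T(A')$.

For a locally Lipschitz $\phi:\mathbb R^n\to\mathbb R$, the Clarke and upper Dini derivatives at $\bar x$ are
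$$\phi^o(d)=\limsup_{x\to\bar x,\ t\downarrow0}\frac{\phi(x+td)-\phi(x)}t,\qquad \phi^+(d)=\limsup_{t\downarrow0}\frac{\phi(\bar x+td)-\phi(\bar x)}t .$$
The first is the support function of the compact convex set $\partial^c\phi(\bar x)$. The symbol $*$ stands for either $o$ or $+$. Put $U(\phi)=\{x:\phi(x)\ge\phi(\bar x)\}$. The definitions and the Lipschitz property give
$$\phi^+\le\phi^o,\qquad(-\phi)^o(d)=\phi^o(-d),\qquad\phi^*(d+e)\le\phi^*(d)+\phi^o(e),\tag{2.1}$$
$$d\in T(U(\phi))\ \Rightarrow\ \phi^+(d)\ge0.\tag{2.2}$$
If $F:\mathbb R^n\to\mathbb R^q$ is Lipschitz near $\bar x$ with constant $\ell$, then $(y,d)\mapsto\langle y,F\rangle^*(d)$ is continuous, sublinear in $y$, and bounded in absolute value by $\ell\|y\|\|d\|$.

In [5], $\phi$ is called $\partial^c$-quasiconcave at $\bar x$ if $(-\phi)^o(x-\bar x)\le0$ for all $x\in U(\phi)$. We need only a first order version of this property.

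**Definition 2.1.** The function $\phi$ is *tangentially $*$-quasiconcave* at $\bar x$ if
$$(-\phi)^*(d)\le0\quad\text{for all }d\in T(U(\phi)).$$

**Lemma 2.1.** *Let $\phi$ be locally Lipschitz, and let all properties refer to $\bar x$.*

(a) *If $\phi$ is $\partial^c$-quasiconcave, or $-\phi$ is Clarke regular (for instance, $\phi$ is $C^1$), then $\phi$ is tangentially $o$-quasiconcave.*

(b) *If $\phi$ is tangentially $o$-quasiconcave or directionally differentiable, then $\phi$ is tangentially $+$-quasiconcave.*

*Proof.* If $\phi$ is $\partial^c$-quasiconcave, the closed cone $\{d:(-\phi)^o(d)\le0\}$ contains $U(\phi)-\bar x$ and hence $T(U(\phi))$. In the regular and the directionally differentiable cases, $(-\phi)^*=-\phi^+$ for the respective choice of $*$, and (2.2) applies. The remaining assertion follows from (2.1). □

The next lemma is a form of the Gale–Nikaido–Debreu lemma [3], with its standard proof.

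**Lemma 2.2.** *Let $Z:\Delta\rightrightarrows\mathbb R^p$ have compact graph and nonempty convex values. Then there are $\lambda\in\Delta$ and $z\in Z(\lambda)$ with $\max_iz_i=\langle\lambda,z\rangle$.*

*Proof.* Let $C$ be a closed ball containing all values of $Z$. Apply Kakutani's theorem on $\Delta\times C$ to the map $(\lambda,z)\mapsto\big(\operatorname{argmax}_{\Delta}\langle\cdot,z\rangle\big)\times Z(\lambda)$. □

## 3. Constraint Qualifications and Weighted Kuhn Tucker Conditions

The problem under study is
$$\text{(MOP)}\qquad\text{Minimize } f(x)\quad\text{subject to}\quad g(x)\leqq0,\quad h(x)=0,$$
where $f:\mathbb R^n\to\mathbb R^p$ and $g:\mathbb R^n\to\mathbb R^m$ are locally Lipschitz and $h:\mathbb R^n\to\mathbb R^r$ is differentiable. Let $S$ be the feasible set, $\bar x\in S$, $I=\{1,\dots,p\}$ and $J(\bar x)=\{j:g_j(\bar x)=0\}$.

**Definition 3.1.** The point $\bar x$ is *weak efficient* if no $x\in S$ satisfies $f(x)<f(\bar x)$. It is *efficient* if no $x\in S$ satisfies $f(x)\leqq f(\bar x)$ and $f(x)\ne f(\bar x)$. The *local* notions restrict $x$ to a neighbourhood of $\bar x$.

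The linearizing cone and the multiplier cone are
$$L=\{d:\ g_j^o(d)\le0\ \ \forall j\in J(\bar x),\ \ \nabla h(\bar x)d=0\},$$
$$D=\Big\{\sum_{j\in J(\bar x)}\mu_j\zeta_j+\sum_{k=1}^r\nu_k\nabla h_k(\bar x):\ \mu_j\ge0,\ \zeta_j\in\partial^cg_j(\bar x),\ \nu_k\in\mathbb R\Big\}.$$
The cone $D$ is convex and $L$ is its polar. Put $M^i=\{x\in S:f_i(x)\le f_i(\bar x)\}$ and $L(M^i)=\{d\in L:f_i^o(d)\le0\}$. Abadie's condition and the conditions of [5] and [13] are:

- (ACQ): $L\subseteq T(S)$.
- (GACQ)$_i$: $L(M^i)\subseteq T(M^i)$.
- (GGCQ)$_i$: $L(M^i)\subseteq cl\,co\,T(M^i)$.
- (WARC): $\bigcap_{i\in I}L(M^i)\subseteq T(S)$.

For a partition $\mathcal P$ of $I$ into nonempty blocks, let
$$\Phi_{\mathcal P}(\lambda,d)=\sum_{B\in\mathcal P}\Big(\sum_{i\in B}\lambda_if_i\Big)^o(d).$$
This function is continuous, and it is sublinear in $d$.

**Definition 3.2.** The *rule* $(R_{\mathcal P})$ holds at $\bar x$ if there is $\lambda\in\Delta$ such that
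$$\Phi_{\mathcal P}(\lambda,d)\ge0\quad\forall\,d\in L.\tag{3.1}$$
It is the *weighted rule* if $\mathcal P=\{I\}$, and the *separate rule* if all blocks are singletons.

Merging blocks does not increase $\Phi_{\mathcal P}$. So the weighted rule implies every $(R_{\mathcal P})$, and each of these implies the separate rule, with the same $\lambda$.

**Lemma 3.1.** *Condition (3.1) is equivalent to*
$$0\in\sum_{B\in\mathcal P}\partial^c\Big(\sum_{i\in B}\lambda_if_i\Big)(\bar x)+cl\,D.\tag{3.2}$$
*If $D$ is closed, it is also equivalent to the existence of $\mu\geqq0$ and $\nu\in\mathbb R^r$ such that $\mu_jg_j(\bar x)=0$ for all $j$ and*
$$\Phi_{\mathcal P}(\lambda,v)+\sum_{j=1}^m\mu_jg_j^o(v)+\sum_{k=1}^r\nu_k\nabla h_k(\bar x)v\ge0\quad\forall\,v\in\mathbb R^n.\tag{3.3}$$

*Proof.* The right side of (3.2) is closed and convex. Its support function equals $\Phi_{\mathcal P}(\lambda,\cdot)$ on $L$ and $+\infty$ elsewhere. This proves the first claim. If $D$ is closed, write out (3.2), take the scalar product with $v$ and put $\mu_j=0$ for $j\notin J(\bar x)$. This gives (3.3). Restricting (3.3) to $L$ gives (3.1). □

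**Lemma 3.2.** *If $(R_{\mathcal P})$ fails, there is a continuous map $v:\Delta\to L$ with $\|v(\lambda)\|\le1$ and $\Phi_{\mathcal P}(\lambda,v(\lambda))<0$ for all $\lambda\in\Delta$.*

*Proof.* The relatively open sets $\{\lambda\in\Delta:\Phi_{\mathcal P}(\lambda,d)<0\}$, where $d\in L$ and $\|d\|\le1$, cover $\Delta$. Take a finite subcover, given by $d_1,\dots,d_N$, and a subordinate continuous partition of unity $\alpha_1,\dots,\alpha_N$. By sublinearity, $v(\lambda)=\sum_k\alpha_k(\lambda)d_k$ has the required properties. □

The main theorem rests on the following theorem of the alternative, which holds for all locally Lipschitz objectives.

**Theorem 3.1.** *Let $*\in\{o,+\}$, and let $I_0\subseteq I$ contain exactly one index from each block of $\mathcal P$. If $(R_{\mathcal P})$ fails, then the system*
$$f_i^*(d)<0\quad(i\in I_0),\qquad(-f_i)^*(d)>0\quad(i\in I\setminus I_0)\tag{3.4}$$
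*has a solution $d\in L$.*

*Proof.* Take $v$ from Lemma 3.2. Let $Z(\lambda)$ be the set of all $z\in\mathbb R^p$ such that
$$\sum_{i\in B}y_iz_i\le\Big(\sum_{i\in B}y_if_i\Big)^*(v(\lambda))\quad\forall\,B\in\mathcal P,\ y\in\mathbb R^B,\tag{3.5}$$
$$z_i=f_i^*(v(\lambda))\quad\forall\,i\in I_0.\tag{3.6}$$
For each $B$, the right side of (3.5) is a finite sublinear function of $y$. It therefore has a linear minorant which agrees with it at any one prescribed vector. Prescribing the coordinate vector of the index in $B\cap I_0$ shows that $Z(\lambda)\neq\emptyset$.

The sets $Z(\lambda)$ are convex. They are uniformly bounded by (3.5), and the graph of $Z$ is closed because the right sides of (3.5) and (3.6) are continuous in $\lambda$. Lemma 2.2 gives $\lambda\in\Delta$ and $z\in Z(\lambda)$ with $\max_iz_i=\langle\lambda,z\rangle$. Taking $y_i=\lambda_i$ in (3.5) and summing over the blocks, we get
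$$\max_iz_i\le\Phi_{\mathcal P}(\lambda,v(\lambda))<0.$$
Put $d=v(\lambda)$. For $i\in I_0$, (3.6) gives $f_i^*(d)<0$. For any other $i$, (3.5) with $y$ equal to minus the $i$th coordinate vector gives $(-f_i)^*(d)\ge-z_i>0$. □

**Theorem 3.2.** *Let $\bar x$ be a local weak efficient solution of (MOP), and let $*$, $\mathcal P$ and $I_0$ be as in Theorem 3.1. Suppose that $f_i$ is tangentially $*$-quasiconcave at $\bar x$ for every $i\notin I_0$, and that*
$$\{d\in L:\ f_i^*(d)<0\ \ \forall\,i\in I_0\}\subseteq T(S).\tag{3.7}$$
*Then $(R_{\mathcal P})$ holds. If $D$ is closed, there are $\lambda\in\Delta$, $\mu\geqq0$ and $\nu$ satisfying (3.3) and $\mu_jg_j(\bar x)=0$ for all $j$.*

*Proof.* Suppose that $(R_{\mathcal P})$ fails, and let $d\in L$ solve (3.4). By (3.7), $d\in T(S)$. Near $\bar x$, the set $S$ is contained in $\bigcup_iU(f_i)$. Hence $d\in T(U(f_i))$ for some $i$. If $i\in I_0$, then (2.1) and (2.2) give $f_i^*(d)\ge0$. If $i\notin I_0$, then Definition 2.1 gives $(-f_i)^*(d)\le0$. Both contradict (3.4). The last assertion follows from Lemma 3.1. □

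**Corollary 3.1.** *The weighted rule holds at a local weak efficient solution $\bar x$ in each of the following cases.*

(a) *For some $i$, every $f_j$ with $j\neq i$ is tangentially $o$-quasiconcave at $\bar x$, and either* (GACQ)$_i$ *holds, or* (GGCQ)$_i$ *holds and $T(S)$ is convex.*

(b) (ACQ) *holds, and all objectives except possibly one are tangentially $+$-quasiconcave (for instance, directionally differentiable) at $\bar x$.*

*Proof.* In (a), both alternatives give $L(M^i)\subseteq T(S)$, since $M^i\subseteq S$. Use Theorem 3.2 with $\mathcal P=\{I\}$, $I_0=\{i\}$ and $*=o$. In (b), use $*=+$ and let $I_0$ consist of the exceptional index, or of any index if there is none. □

**Remark 3.1.** By Lemmas 2.1 and 3.1, Corollary 3.1(a) contains Theorems 3.2 and 3.4 of [5]. It gives more information even under their hypotheses. For example, take $\theta(x)=\max\{x,2x\}$, $f=(\theta,-\theta)$, $S=\mathbb R$ and $\bar x=0$. The separate rule allows every $\lambda_1\in[1/3,2/3]$, while the weighted rule forces $\lambda_1=1/2$.

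For singleton blocks and $*=o$, Theorem 3.2 imposes nothing on the objectives, and (3.7) follows from (WARC). This is the case treated in [13].

**Example 3.1.** For $x=(t,s)\in\mathbb R^2$, let
$$f_1=s+|t|-t/2,\qquad f_2=-s-|t|,\qquad h(x)=\|x\|^4\sin(1/\|x\|),\quad h(0)=0.$$
The feasible set consists of $\bar x=0$ and the circles of radii $1/(k\pi)$, $k\ge1$. Thus $L=T(S)=\mathbb R^2$ and $D=\{0\}$. The Fritz John rule holds because $\nabla h(0)=0$. The limiting normal cone to $S$ at $0$ is the whole plane. The separate rule holds with $\lambda=(1/2,1/2)$. So none of these rules excludes the origin.

However, $\langle\lambda,f\rangle$ has the constant partial derivative $\lambda_1-\lambda_2$ with respect to $s$, and it equals $-t/4$ when $\lambda_1=\lambda_2$. The weighted rule fails, and by Corollary 3.1 the origin is not a local weak efficient solution.

If $0\in\partial^cf_j(\bar x)$ for some $j$, the weighted rule holds trivially. The next theorem shows that, apart from such functions, nothing can be added to either class of objectives in Corollary 3.1. Here and below, a closed set $S\ni\bar x$ is described by the constraint $g=\operatorname{dist}(\cdot,S)^2\le0$, for which $\partial^cg(\bar x)=\{0\}$.

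**Theorem 3.3.** *Let $p\ge2$. Let $\phi$ be locally Lipschitz with $0\notin\partial^c\phi(\bar x)$, and suppose that $\phi$ is not tangentially $*$-quasiconcave at $\bar x$. Then there is a problem (MOP) with $f_2=\dots=f_p=\phi$ for which $\bar x$ is efficient, $D$ is closed and the weighted rule fails. This problem satisfies* (GACQ)$_1$ *if $*=o$, and* (ACQ) *if $*=+$.*

*Proof.* Assume that $\bar x=0$ and $\phi(0)=0$. Choose $a\in T(U(\phi))$ with $\beta:=(-\phi)^*(a)>0$, and choose $e$ with $\phi^o(e)<0$. By (2.1) and (2.2), $\phi^o(a)\ge0$ and $\phi^o(-a)>0$. Hence $a$ and $e$ are linearly independent. Let $E$ be their span, and let $\tau$ be a linear functional with $\tau(a)=1$ and $\tau(e)=0$. Fix $0<\varepsilon<\beta$ and put
$$f_1=-\phi-\varepsilon\tau,\qquad S=\{x\in E:\ \max\{f_1(x),\phi(x)\}\ge\|x\|^2\}.$$
Take $g=\operatorname{dist}(\cdot,S)^2$ and a linear map $h$ with kernel $E$. Then $L=E$, $D=E^\perp$, and $0$ is efficient.

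We have $\langle\lambda,f\rangle=(1-2\lambda_1)\phi-\lambda_1\varepsilon\tau$. Its Clarke derivative is negative in the direction $e$ if $\lambda_1<1/2$, in the direction $-e$ if $\lambda_1>1/2$, and in the direction $a$ if $\lambda_1=1/2$. So the weighted rule fails.

To verify the qualifications, note that $d\in E$ belongs to $T(S)$ whenever $f_1^+(d)>0$ or $\phi^+(d)>0$. Up to positive multiples there are three cases.

1. *$\tau(d)\le 0$.* If $\tau(d)<0$, then $f_1^+(d)+\phi^+(d)\ge-\varepsilon\tau(d)>0$, so $d\in T(S)$. By closedness of $T(S)$ this also holds if $\tau(d)=0$.
2. *$d=a-se$ with $s>0$.* Then $0\le\phi^+(a)\le\phi^+(d)+s\phi^o(e)<\phi^+(d)$, so $d\in T(S)$.
3. *$d=a+se$ with $s\ge0$.* By (2.1), $\beta\le(-\phi)^*(d)+s\phi^o(e)$. Hence $f_1^*(d)\ge\beta-\varepsilon>0$.

For $*=+$ this proves (ACQ).

For $*=o$ it shows that every $d\in L$ with $f_1^o(d)<0$ lies in $T(S)$. Since $S\subseteq M^1\cup U(f_1)$, (2.2) then gives $d\in T(M^1)$. These vectors are dense in $L(M^1)$, because $f_1^o(-e)=\phi^o(e)<0$. Thus (GACQ)$_1$ holds. □

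Hence tangential quasiconcavity, which the separate rule does not need, is exactly what the weighted rule needs. Without it, (ACQ) may not allow even two objectives to be merged.

**Example 3.2.** Let $p\ge2$. Let $u:\mathbb R\to\Delta$ be a periodic Lipschitz curve through all vertices of $\Delta$, with $\sum_i|u_i'|\le1/p$ almost everywhere. Put $\psi(t)=t\,u(\ln t)$ for $t>0$ and $\psi(t)=0$ for $t\le0$. On $\mathbb R\times\mathbb R^p$ define
$$f_i(t,y)=y_i+\psi_i(t)-t,\qquad h(t,y)=\sum_iy_i,\qquad S=\{h=0,\ \max_if_i\ge0\},$$
and $g=\operatorname{dist}(\cdot,S)^2$. The origin is weak efficient and $L=\ker h$.

Given $d=(t,y)\in L$, choose $i$ with $y_i\ge0$. If $t\le0$, then $f_i(sd)\ge0$ for all $s>0$. If $t>0$, the same holds for the arbitrarily small $s$ with $u_i(\ln st)=1$. So (ACQ) holds.

Now let $\mathcal P$ have at most $p-1$ blocks. If the $\lambda_i$ are not all equal, there is $(0,y)\in L$ with $\Phi_{\mathcal P}(\lambda,(0,y))=\langle\lambda,y\rangle<0$. If they are all equal, then the bound $\sum_{i\in B}\psi_i'\le1+1/p$ gives
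$$p\,\Phi_{\mathcal P}(\lambda,(1,0))\le(p-1)(1+1/p)-p<0.$$
Thus the separate rule is the only rule $(R_{\mathcal P})$ that holds.

For efficient solutions of problems with two objectives, the convexity in Corollary 3.1(a) can be dropped.

**Proposition 3.1.** *Let $p=2$ and let $\bar x$ be a local efficient solution. If* (GGCQ)$_1$ *holds and $f_2$ is tangentially $o$-quasiconcave at $\bar x$, then the weighted rule holds.*

*Proof.* By efficiency, $M^1\subseteq U(f_2)$ near $\bar x$. So the closed convex cone $\{d:(-f_2)^o(d)\le0\}$ contains $T(M^1)$, and hence $L(M^1)$. Therefore (3.4) has no solution in $L$ for $I_0=\{1\}$ and $*=o$, and Theorem 3.1 applies. □

**Remark 3.2.** For $p=3$ this fails, owing to a gap of the kind found in [12]. Take $f(x)=x$, $g(x)=(x_1+x_2+x_3)^2-\|x\|^2/2$ and $\bar x=0$. The origin is efficient, $L=\mathbb R^3$, and even the separate rule fails. Yet the closed cone $M^1$ contains $\pm(0,1,-1)$, $\pm(0,2,-1)$ and $(-1,1,0)$. So (GGCQ)$_1$ holds, and by symmetry so does every (GGCQ)$_i$.

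## 4. Constraint Qualifications for Arbitrary Lipschitz Objectives

In this section $g$, $h$ and $\bar x$ are fixed, while $p$ and the locally Lipschitz map $f$ vary. Example 3.2 shows that testing $S$ along rays is no longer enough.

**Definition 4.1.** A map $\gamma:[0,\delta]\to\mathbb R^n$, with $\delta>0$ and $\gamma(0)=\bar x$, is an *admissible arc* if there is a compact convex set $V\subseteq L\setminus\{0\}$ containing all quotients $(\gamma(t)-\gamma(s))/(t-s)$, $s\ne t$.

**(AACQ) Arcwise Abadie Constraint Qualification.** Every admissible arc satisfies
$$\liminf_{t\downarrow0}\operatorname{dist}(\gamma(t),S)/t=0.$$

**(SACQ) Simultaneous Abadie Constraint Qualification.** There is one sequence $t_k\downarrow0$ such that $\operatorname{dist}(\bar x+t_kd,S)/t_k\to0$ for all $d\in L$.

**Proposition 4.1.** (SACQ) *implies* (AACQ), *and* (AACQ) *implies* (ACQ). *Moreover,* (SACQ) *holds if $S$ is convex and* (ACQ) *holds. It also holds if, for some $\kappa$ and all $x$ near $\bar x$,*
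$$\operatorname{dist}(x,S)\le\kappa\Big(\sum_j\max\{g_j(x),0\}+\|h(x)\|\Big).$$

*Proof.* The functions $d\mapsto\operatorname{dist}(\bar x+t_kd,S)/t_k$ are 1-Lipschitz, so the convergence in (SACQ) is uniform on compact subsets of $L$. Since $(\gamma(t_k)-\bar x)/t_k\in V$, (AACQ) follows. Straight arcs give (ACQ). In each of the last two cases, $\operatorname{dist}(\bar x+td,S)=o(t)$ for every $d\in L$. □

**Lemma 4.1.** *Suppose that the weighted rule fails for a locally Lipschitz objective map $F$. Then there are $c,\delta>0$ with the following property. Whenever $\|x-\bar x\|\le\delta$ and $0<s\le\delta$, some $d\in L$ with $\|d\|\le1$ satisfies*
$$F_i(x+sd)\le F_i(x)-cs\quad\text{for all }i.$$

*Proof.* Take $v$ from Lemma 3.2. By compactness, $\langle\lambda,F\rangle^o(v(\lambda))\le-2c$ for some $c>0$ and all $\lambda$. We claim that, for small $\delta$,
$$\langle\lambda,F(x+sv(\lambda))-F(x)\rangle\le-cs$$
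for all $\lambda$ and all $x,s$ as in the statement.

Otherwise the inequality fails along sequences $x_k\to\bar x$, $s_k\downarrow0$ and $\lambda^k\to\lambda$. Replacing $\lambda^k$ and $v(\lambda^k)$ by their limits changes the left side by $o(s_k)$. Hence $\langle\lambda,F\rangle^o(v(\lambda))\ge-c$, a contradiction.

Now apply Lemma 2.2 to the continuous map $\lambda\mapsto F(x+sv(\lambda))-F(x)$. □

**Lemma 4.2.** *Suppose that $(R_{\mathcal P})$ fails for $f$. Assume that $\mathcal P$ has a singleton block, or that $L$ is not a subspace of dimension at least three. Then there is $w\in\mathbb R^n$ such that the weighted rule fails for $F=(\langle w,\cdot\rangle,f_1,\dots,f_p)$.*

*Proof.* The weighted rule for $F$ asserts that some nonzero $(\lambda_0,\lambda)\geqq0$ satisfies
$$\lambda_0\langle w,d\rangle+\langle\lambda,f\rangle^o(d)\ge0\quad\forall\,d\in L.\tag{4.1}$$
Note that the weighted rule fails for $f$.

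*Case 1: $\{i\}\in\mathcal P$.* Take $w\in\partial^cf_i(\bar x)$. The left side of (4.1) is at most $\Phi_{\mathcal P}(\lambda',d)$, where $\lambda'$ is obtained from $\lambda$ by adding $\lambda_0$ to $\lambda_i$. So (4.1) would imply $(R_{\mathcal P})$.

*Case 2: $L$ is not a subspace.* Choose $d_0\in L$ with $-d_0\notin L$. Separation gives $w$ with $\langle w,\cdot\rangle\le0$ on $L$ and $\langle w,d_0\rangle<0$. In (4.1), the direction $d_0$ excludes $\lambda=0$, and $\lambda\ne0$ would give the weighted rule for $f$.

*Case 3: $L$ is a subspace of dimension at most two.* Here $L\ne\{0\}$, since the rule fails. Let $\Pi$ be the orthogonal projection onto $L$, and let $\mathcal A$ be Clarke's generalized Jacobian of $f$ at $\bar x$. It is compact and convex, and $\partial^c\langle\lambda,f\rangle(\bar x)=\{A^T\lambda:A\in\mathcal A\}$ by [2, Theorem 2.6.6]. By (3.2), the map $b(A,\lambda)=\Pi A^T\lambda$ has no zero on $\mathcal A\times\Delta$.

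It suffices to find $w\in L\setminus\{0\}$ such that $b$ misses the ray $-\mathbb R_+w$. Indeed, (4.1) would give $\lambda_0w+\Pi A^T\lambda=0$ for some $A\in\mathcal A$. If $\dim L=1$, such a $w$ exists by connectedness.

If $\dim L=2$, then $b$ has a continuous polar angle $\vartheta$ on the convex set $\mathcal A\times\Delta$. When one variable is fixed, the image of $b$ is compact, convex and misses $0$, so it lies in an open half-plane. Changing one variable therefore changes $\vartheta$ by less than $\pi$. The range of $\vartheta$ is thus a compact interval of length less than $2\pi$, and $b$ misses a ray. □

**Theorem 4.1.** *Consider the following statements, in which $f$ ranges over all locally Lipschitz maps, with any number of components, for which $\bar x$ is a local weak efficient solution.*

(a) (AACQ) *holds.*

(b) *$(R_{\mathcal P})$ holds for every $f$ and every partition $\mathcal P$ having a singleton block.*

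(c) *The weighted rule holds for every $f$.*

*Then* (SACQ) $\Rightarrow$ (c) $\Rightarrow$ (b) $\Leftrightarrow$ (a). *If $L$ is not a subspace of dimension at least three, then* (a), (b) *and* (c) *are equivalent.*

*Proof.* Clearly (c) implies (b). Let $\ell>0$ be a Lipschitz constant of $f$ near $\bar x$. For $x$ near $\bar x$, a nearest point of $S$ lies in some $U(f_i)$. Hence
$$\ell\operatorname{dist}(x,S)\ge\min_i\big(f_i(\bar x)-f_i(x)\big).\tag{4.2}$$

*(SACQ) implies (c).* If the weighted rule fails, Lemma 4.1 and (4.2) give, for large $k$, vectors $d_k\in L$ with $\|d_k\|\le1$ and $\operatorname{dist}(\bar x+t_kd_k,S)\ge ct_k/\ell$. This contradicts the uniform convergence noted in the proof of Proposition 4.1.

*(a) implies (b), and implies (c) under the assumption on $L$.* Suppose that the rule in question fails for $f$. Take $w$ and $F$ from Lemma 4.2, and then $c$ and $\delta$ from Lemma 4.1. The set
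$$V=\{d\in L:\ \|d\|\le1,\ \langle w,d\rangle\le-c\}$$
is compact, convex and misses $0$. Starting at $x_0=\bar x$, apply Lemma 4.1 $N$ times with $s=\delta/N$. This gives points $x_{k+1}=x_k+sd_k$, all within distance $\delta$ of $\bar x$, with
$$d_k\in V,\qquad f_i(x_k)\le f_i(\bar x)-cks\quad\text{for all }i.$$
The polygonal arcs which pass through $x_k$ at time $ks$ are 1-Lipschitz, and their difference quotients lie in $V$. By the Arzelà–Ascoli theorem, a subsequence converges uniformly as $N\to\infty$. The limit is an admissible arc $\gamma$ with $f_i(\gamma(t))\le f_i(\bar x)-ct$ for all $i$. By (4.2), it violates (AACQ).

*(b) implies (a).* Let $\bar x=0$, and suppose that an admissible arc, with set $V$, violates (AACQ). Choose orthonormal coordinates $(t,y)\in\mathbb R\times\mathbb R^{n-1}$ in which the first coordinate is positive on $V$. The set $Y=\{y:(1,y)\in\mathbb R_+V\}$ is compact and convex, and $\{1\}\times Y\subseteq L$.

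After a bi-Lipschitz change of parameter, the arc has the form $(t,\psi(t))$, where $\psi(0)=0$ and the difference quotients of $\psi$ lie in $Y$. There are $\varepsilon,\delta>0$ such that
$$\operatorname{dist}((t,\psi(t)),S)\ge\varepsilon t\qquad(0\le t\le\delta).\tag{4.3}$$
Extend $\psi$ continuously from $[0,\delta]$ to $\mathbb R$ with a constant slope taken from $Y$. Its difference quotients remain in $Y$.

Choose $u_1,\dots,u_n\in\mathbb R^{n-1}$ whose convex hull contains the unit ball, and put $u_{n+1}=0$. Define
$$f_i(t,y)=\langle u_i,y-\psi(t)\rangle-\varepsilon t,\qquad i=1,\dots,n+1.$$
If $f(t,y)<0$, then $\|y-\psi(t)\|<\varepsilon t$. By (4.3), no such point near $0$ is feasible. So $0$ is a local weak efficient solution.

Let $\mathcal P=\{\{1,\dots,n\},\{n+1\}\}$. Given $\lambda\in\Delta$, put $u=\sum_i\lambda_iu_i$ and let $\hat y$ minimize $\langle u,\cdot\rangle$ on $Y$. Then
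$$\Big\langle u,\ \hat y-\frac{\psi(t+s)-\psi(t)}s\Big\rangle\le0\quad\text{for all }t\in\mathbb R,\ s>0.$$
Hence $\Phi_{\mathcal P}(\lambda,(1,\hat y))\le-\varepsilon$. Since $(1,\hat y)\in L$, statement (b) fails. □

The last example shows that the assumption on $L$ cannot be omitted in any dimension $n\ge3$.

**Example 4.1.** Write $x=(y,z)\in\mathbb R^{n-1}\times\mathbb R$ and $e=(0,1)$. Let the unit vectors $u_1,\dots,u_n\in\mathbb R^{n-1}$ be the vertices of a regular simplex centred at $0$. No two are parallel, since $n\ge3$. Define linear maps
$$A_k(y,z)=\big(y-\langle u_k,y\rangle u_k-zu_k,\ \langle u_k,y\rangle+z\big).$$
The form $\langle x,A_kx\rangle=\|y\|^2-\langle u_k,y\rangle^2+z^2$ is nonnegative and vanishes only on the line through $(u_k,0)$. Since $A_k(u_k,0)=e$, each $A_k$ is invertible. Every other convex combination of the $A_k$ has a positive definite quadratic form, so it is invertible too.

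For $\sigma>0$ and $k=1,\dots,n$, put
$$G_0=\frac1n\sum_{k=1}^nA_k,\quad a_0=e,\qquad G_k(y,z)=A_k(y,z+\sigma\langle u_k,y\rangle),\quad a_k=(u_k,-\sigma).$$
Then $G_ka_k=e$ for $k=0,\dots,n$, and $0$ is interior to $co\{a_0,\dots,a_n\}$. Fix $\sigma,\eta>0$ so small that the closed $\eta$-neighbourhood $\mathcal N$ of $\mathcal G=co\{G_0,\dots,G_n\}$, in the operator norm, consists of invertible matrices. Choose an invertible $Q$ for which the cone $\Gamma=\{x:Qx<0\}$ contains $e$ and is so narrow that
$$0\in co\{b_0,\dots,b_n\}\quad\text{whenever }G_kb_k\in\Gamma\text{ for all }k.\tag{4.4}$$

Let $G:\mathbb R\to\mathcal G$ be a periodic $C^1$ curve through all the $G_k$, with $\|G'\|\le\eta$. Define
$$f(x)=Q\,G(\ln\|x\|)\,x,\quad f(0)=0,\qquad S=\{x:\max_if_i(x)\ge0\},$$
and $g=\operatorname{dist}(\cdot,S)^2$. Then $\bar x=0$ is weak efficient and $L=\mathbb R^n$. Away from $0$, the Jacobian of $f$ lies in the compact convex set $Q\mathcal N$. So $f$ is Lipschitz, and by the gradient formula [2, Theorem 2.5.1],
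$$\partial^c\langle\lambda,f\rangle(0)\subseteq\{A^TQ^T\lambda:A\in\mathcal N\}.$$
This set misses $0$ for every $\lambda\in\Delta$, so the weighted rule fails.

Nevertheless (AACQ) holds. Suppose that an admissible arc, with set $V$, avoids $S$ for all small $t>0$. Its norm takes all small positive values. So there are small $t_k>0$ with $G(\ln\|\gamma(t_k)\|)=G_k$ for $k=0,\dots,n$. The vectors $b_k=\gamma(t_k)/t_k\in V$ satisfy $G_kb_k\in\Gamma$. By (4.4), $0\in V$, a contradiction.

The relations obtained in this section are
$$\text{(SACQ)}\ \Rightarrow\ \text{weighted rule for all }f\ \Rightarrow\ \text{(AACQ)}\ \Rightarrow\ \text{(ACQ)}.$$
The middle implication is an equivalence unless $L$ is a subspace of dimension at least three. The last one cannot be reversed, by Example 3.2 with $p=3$ and Theorem 4.1.
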